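# GLIMPSE: Query-Optimal Mining of Frequent Subgraph Patterns with Restricted Access

Claude

*Autonomous unpublished manuscript*

*"I still haven't found what I'm looking for"* — U2

## ABSTRACT

We determine how much of a graph must be seen in order to mine its frequent subgraph patterns under the Minimum Node Image (MNI) measure, when each query returns the label and neighbors of one vertex. A small vertex sample gives accurate frequencies, but evaluating it can require a linear number of queries, and no algorithm avoids this cost, even on forests.

We present GLIMPSE, which makes $O(p^{-\gamma(k)})$ queries on every graph, whatever its size, degrees, and number of labels. Here $k$ is the maximum pattern size, $\gamma(k)=(k-1)/2$ for odd $k$, and $\gamma(k)=k/2-1+2/k$ for even $k$. With high probability, GLIMPSE misses no frequent pattern, and all its estimates are accurate for a single graph that differs from the input at no more than a fraction $p$ of the vertices.

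Its false positives are unavoidable on each individual graph. With $O(q^{\gamma(k)})$ queries, and up to a small slack in the threshold, it discards every pattern that any $q$-query algorithm without false negatives can discard, even one designed for that graph. For every $k\ge5$, the exponent $\gamma(k)$ is optimal in both statements.

**KEYWORDS:** Instance optimality, Minimum Node Image, Pattern mining, Query complexity

## 1 INTRODUCTION

Frequent Subgraph Pattern Mining (FSPM) asks for the small labeled graphs that occur often in one large graph. The usual frequency measure is MNI [8]: a pattern is frequent when each of its vertices can be played by many vertices of the graph.

Many graphs of interest cannot be downloaded. An online network is visible only through a rate-limited API, and the cost of an analysis is the number of calls it makes. Preti, De Francisci Morales, and Riondato [19] proposed MaNIACS as the first FSPM algorithm for this *restricted access* setting. It samples vertices and runs *existence queries*, which decide whether a sampled vertex can play a given role in a given pattern. They prove that a sample whose size does not grow with the graph gives accurate frequencies and no false negatives.

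Their analysis counts sampled vertices rather than API calls. A sampled vertex may be adjacent to a hub, and its role may depend on one edge hidden among the hub's neighbors. One existence query can then cost as much as downloading the graph. So the question behind the restricted-access setting remains: *what can be learned about the frequent patterns of an arbitrary graph with a number of calls independent of its size, and how many calls are needed?*

The obstacle is that MNI is ill-conditioned, since one edge can change a frequency by a constant. For ill-conditioned problems, numerical analysis asks for a small *backward error*: the output should be correct for an input close to the given one. We show that this guarantee can be achieved for FSPM on all graphs, that it is the strongest a query-bounded miner can offer, and we find its exact polynomial cost.

**Contributions.** We present GLIMPSE (for "Graph-Local Inference of MNI through Perturbation, Sampling, and Exploration"), together with matching lower bounds.

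- GLIMPSE makes $O(p^{-\gamma(k)})$ queries, where the constant depends only on $k$, the accuracy, and the confidence. It reports every frequent pattern. Its estimates are simultaneously accurate for one graph that agrees with the input on all but a fraction $p$ of the API answers (Thm. 4.4). To our knowledge, this is the first size-independent bound on the access cost of MNI mining for arbitrary graphs.
- On every graph, GLIMPSE is as precise as any miner without false negatives, at a polynomial overhead in queries and a small slack in the threshold (Thm. 5.2). The competitor may be tailored to that graph.
- The exponent $\gamma(k)$ is optimal for every $k\ge5$ (Thm. 5.3, Corol. 5.4). It is about half of the exponent $k-1$ that exhaustive exploration pays on graphs of degree $1/p$. For five-vertex patterns, the cost is $\Theta(p^{-2})$.
- Accurate frequencies for the input graph itself need $\Omega(n)$ queries, even on forests (Prop. 5.1). When the degrees have a bounded moment of order above one, as in power-law graphs with exponent above two, GLIMPSE does obtain them at a size-independent cost (Corol. 4.5).

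Our results count queries, not local computation. The constants are large, and we make no claim about practical performance.

## 2 RELATED WORK

We restrict attention to a single static graph. Sampling from a collection of small graphs [18] is a different problem, because each sampled item can be read in full.

**Algorithms for FSPM.** Exact miners for MNI, including GraMi [10] and recent top-$k$ methods [15], assume that the whole graph is available. Methods that use graph sampling [1, 22] give no guarantee on the quality of their estimates. The closest work is MaNIACS [19], from which we take the sampling of vertices, the reduction to existence queries, and the requirement of no false negatives. Our statistical analysis is elementary. The new difficulty is in stopping the existence queries early without losing control of the output.

**Sublinear algorithms.** Full neighborhood access was used by Ben-Eliezer et al. [4] and formalized by Tětek and Thorup [21], who study edge and triangle counting. Those bounds depend on the graph size and concern counts of copies, which do not determine MNI.

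Guarantees relative to a nearby input are the subject of property testing [13]. Adler and Fahey [2] enumerate answers that are close to satisfying a first-order query, assuming bounded degree. Parnas and Ron [17] use the principle that a vertex with a large neighborhood can be repaired cheaply, which also underlies our search. Testing whether a pattern is *absent* has a different character: it can need polynomially many queries in $n$ even on sparse graphs [9]. See also [16] for tolerant versions.

**Instance optimality.** The notion is due to Fagin et al. [11]. It has been studied for detecting a single subgraph [5] and for personalized PageRank [6]. We compare the precision of two miners, and we allow a polynomial overhead whose exponent we determine.

**Techniques.** Repeatedly querying a certificate that is still possible is a classic decision-tree argument [7]. Fischer et al. [12] exploit the fact that a random set contains one of many disjoint petals. Perturbing an input at random to improve its conditioning appears in numerical linear algebra [3]. Stopping a process at a random time, so that a bounded potential barely moves, is also standard (e.g., [20]). Our lower bound uses lazily generated random graphs in the style of [13].

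## 3 PRELIMINARIES

### 3.1 Graph theory concepts

Graphs are simple and undirected, and their vertices have labels from a finite set $L$. Fix $k\ge2$. A *pattern* is a connected graph $P=(V_P,E_P)$ with at most $k$ vertices, which we call *positions*. A *rooted pattern* is a pair $(P,u)$ with $u\in V_P$.

An *embedding* of $P$ in $G=(V,E)$ is an injection $\varphi:V_P\to V$ that preserves labels, adjacency, and non-adjacency. Thus subgraphs are induced, as in [19].

### 3.2 Frequent patterns

Let $n=|V|$. The *image set* of a rooted pattern and the *MNI-frequency* of a pattern are

$$Z_G(P,u)=\{\varphi(u):\varphi\text{ embeds }P\text{ in }G\},\qquad f_G(P)=\min_{u\in V_P}\frac{|Z_G(P,u)|}{n}.$$

Positions in the same orbit of $P$ have the same image set, so this agrees with the definition by orbits in [19]. We write $\mathsf{FP}_G(\tau)=\{P:f_G(P)\ge\tau\}$.

### 3.3 Restricted access

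The algorithm knows the identifiers $V=\{1,\dots,n\}$. A *query* to $x\in V$ returns the *record* of $x$, which consists of its label and the set of identifiers of its neighbors. Two graphs on $V$ are *$p$-close* if at most $pn$ vertices have different records in them. Changing an edge changes the records of both endpoints.

Our bounds use the non-decreasing function

$$\gamma(2r+1)=r,\qquad \gamma(2r+2)=r+\frac1{r+1}\qquad(r=0,1,2,\dots).$$

We also use Hoeffding's inequality [14]. The mean of $s$ independent samples of a $\{0,1\}$-valued variable exceeds its expectation by $\eta$ or more with probability at most $e^{-2s\eta^2}$, and the same holds for deviations below.

## 4 APPROXIMATE FSPM WITH RESTRICTED ACCESS

GLIMPSE rests on an existence search that may answer MAYBE. It does so only when it has found so many ways in which an embedding could exist that a slight random perturbation of the graph would probably create one. Perturbations rarely remove vertices from image sets, and image sets cannot grow forever. So, after a random number of perturbations, few MAYBE answers are wrong. All proofs are in Appendix A.

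### 4.1 A bounded existence search

Fix a graph $H$ on $V$, a rooted pattern $(P,u)$, and a vertex $v$. A *partial embedding* is an injection $\psi:A\to V$, with $u\in A\subseteq V_P$ and $\psi(u)=v$, that preserves labels, adjacency, and non-adjacency on $A$. The set $A$ need not be connected. Positions outside $A$ are *open*. The *candidate set* of an open position $a$ is

$$C(\psi,a)=\{x\in V\setminus\psi(A):\text{ for all }a'\in A,\ x\text{ is adjacent to }\psi(a')\iff aa'\in E_P\}.$$

Candidates are not filtered by label. We call $\psi$ *known* if all of $\psi(A)$ has been queried. The candidate sets of a known $\psi$ can be computed without further queries.

If $\psi$ has at least one open position, a *block of width $c\ge1$* for $\psi$ is a family of pairwise disjoint sets $W_a\subseteq C(\psi,a)$ of size $c$, one for each open position $a$. A block is *new* if none of its vertices has been queried.

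Algorithm 1 has integer parameters $D,\lambda\ge1$. The word "queried" always refers to the current call, and all choices follow a fixed order. The answer is therefore a deterministic function of the input.

**Algorithm 1: boundedSearch**$(H,P,u,v)$

```
 1  query v; if its label differs from that of u, return NO
 2  r ← ⌊(|V_P| − 1)/2⌋;  B ← kλD;  Ψ_0 ← { u ↦ v }
 3  for i = 1, …, r:                                     // Phase 1
 4      Ψ_i ← ∅
 5      for each ψ in Ψ_{i−1}:
 6          if |C(ψ,a)| ≥ B for every open a, return MAYBE
 7          pick an open a with |C(ψ,a)| < B; query all of C(ψ,a)
 8          add ψ ∪ {a ↦ x} to Ψ_i for each x in C(ψ,a) with a's label
 9  weight ← 0
10  while weight < 2^k · λ:                              // Phase 2
11      if an embedding with u ↦ v uses only queried vertices, return YES
12      pick a known ψ that equals or extends a member of Ψ_r
            and has a new block; if there is none, return NO
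13      query a new block for ψ of the largest possible width c ≤ D
14      weight ← weight + (c/D)^w,  where w = number of open positions of ψ
15  return MAYBE
```

**Lemma 4.1.** *If the answer is YES, then $v\in Z_H(P,u)$. If it is NO, then $v\notin Z_H(P,u)$.*

**Lemma 4.2.** *Algorithm 1 makes at most $(4k\lambda)^kD^{\gamma(k)}$ queries.*

The exponent comes from balancing the two phases. Placing $r$ positions by branching costs about $D^r$ queries. With $w$ positions still open, about $D^w$ disjoint attempts suffice to justify MAYBE. Either method alone would give the exponent $k-1$, so we switch halfway. For even $k$, wide blocks give the further saving in $\gamma$.

### 4.2 Random perturbations

Fix a *rate* $\rho\in(0,1)$ and a non-empty *palette* $L'\subseteq L$ with at most $m$ labels. Draw the following coins independently:

- for each vertex, a *mark*, present with probability $\rho$;
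- for each vertex, a uniform label from $L'$;
- for each pair of vertices, a fair bit.

The *perturbation* $H^*$ of $H$ gives each marked vertex its drawn label, and joins two marked vertices exactly when their bit is 1. Everything else is as in $H$. The next fact is immediate.

**Fact 1.** *An unmarked vertex has the same record in $H$ and $H^*$. The record of any vertex in $H^*$ is determined by its record in $H$ and the coins.*

**Lemma 4.3.** *Suppose that $D\ge m2^k/\rho$, that all labels of $P$ are in $L'$, and that boundedSearch$(H,P,u,v)$ does not answer NO. Then*

$$\Pr[v\in Z_{H^*}(P,u)]\ \ge\ 1-ke^{-\lambda}-k\rho .$$

The perturbation does not depend on $P$ or $v$. This is why a single graph can account for all the estimates at once.

### 4.3 GLIMPSE, the algorithm

The inputs are $k$, an accuracy $\varepsilon\in(0,1)$, a failure probability $\delta\in(0,1)$, a tolerance $p\in(0,1]$, and a threshold $\tau>3\varepsilon$. Set

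$$m=\lceil2/\varepsilon\rceil,\qquad K=k\,m^k2^{\binom k2},\qquad t=\Big\lceil\frac{30K}{\varepsilon\delta}\Big\rceil,\qquad s=\Big\lceil\frac2{\varepsilon^2}\ln\frac{10K}\delta\Big\rceil,$$

$$\rho=\frac p{kt^2},\qquad \lambda=\lceil\ln(kt)\rceil,\qquad D=\lceil m2^k/\rho\rceil .$$

Up to isomorphism, there are at most $K$ rooted patterns over a palette of $m$ labels.

**Algorithm 2: GLIMPSE**

```
1  query s independent uniform vertices; let L' be the m labels most
       common among them (all labels seen, if there are fewer)
2  draw i uniformly from {0, …, t−1}
3  G_0 ← G;  G_{j+1} ← an independent perturbation of G_j;  G' ← G_i
       // only the coins are drawn: no query is made
4  draw a fresh sample S of s independent uniform vertices
5  for each rooted pattern (P,u) with all labels in L':
6      z(P,u) ← fraction of v in S with boundedSearch(G',P,u,v) ≠ NO
7  f̂(P) ← min_u z(P,u);  f̂(P) is 0 if P has a label outside L'
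8  return f̂ and Q = { P : f̂(P) ≥ τ − 2ε }
```

By Fact 1, each query to $G'$ is answered with one query to $G$.

**Theorem 4.4.** *On every graph $G$, GLIMPSE makes at most $C\,p^{-\gamma(k)}$ queries, where $C=(2^k/\varepsilon)^{O(k^2)}\delta^{-O(k)}$. With probability at least $1-\delta$, all of the following hold:*

1. *$G'$ is $p$-close to $G$;*
2. *$|\hat f(P)-f_{G'}(P)|\le\varepsilon$ for every pattern $P$;*
3. *$f_{G'}(P)\ge f_G(P)-\varepsilon$ for every pattern $P$;*
4. *$\mathsf{FP}_G(\tau)\subseteq Q\subseteq\mathsf{FP}_{G'}(\tau-3\varepsilon)$.*

### 4.4 Graphs with heavy-tailed degrees

When the degrees are far above $1/p$, the graph $G'$ may have many more frequent patterns than $G$. A weak moment condition lets us choose $p$ so that this does not happen.

**Corollary 4.5.** *Suppose that $\frac1n\sum_v(1+\deg_Gv)^{1+\alpha}\le M$ for some $\alpha>0$. Run GLIMPSE with $p=M(\varepsilon/M)^{(1+1/\alpha)^{k-1}}$. With probability at least $1-\delta$, every pattern satisfies $|\hat f(P)-f_G(P)|\le2\varepsilon$. The number of queries depends only on $k,\varepsilon,\delta,\alpha$, and $M$.*

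## 5 OPTIMALITY

### 5.1 Forward error needs linearly many queries

Without an assumption on the graph, even the frequency of a pattern known to be frequent cannot be estimated cheaply.

**Proposition 5.1.** *Let $P$ be the path with labels $1,2,3,4$. For infinitely many $n$, estimating $f_G(P)$ within $1/25$ with probability $2/3$ requires at least $n/36$ queries. This holds even if $G$ is a forest, its labels are known, and $f_G(P)\ge1/10$.*

### 5.2 Optimal precision on every graph

A *miner* is a randomized algorithm that outputs a set of patterns. It is *$(\tau,\beta)$-safe* if, on every graph $H$ on $V$, its output contains $\mathsf{FP}_H(\tau)$ with probability at least $1-\beta$. A safe miner may have a particular graph built into it, but it must remain safe on all others.

**Theorem 5.2.** *Let $G$ be any graph, and let $\mathcal A$ be any $(\tau-3\varepsilon,\beta)$-safe miner that makes at most $q\ge1$ queries in expectation on $G$. Run GLIMPSE independently with $p=1/q$, so that it makes at most $Cq^{\gamma(k)}$ queries. With probability at least $1-\beta-2\delta$,*

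$$\mathsf{FP}_G(\tau)\subseteq Q\subseteq\mathcal A(G).$$

Thus every false positive of GLIMPSE is also reported by $\mathcal A$.

### 5.3 The exponent is tight

For a pattern $P$ on $k$ vertices, call $G$ *rich* if $f_G(P)\ge\frac7{8k}$. Call $G$ *$p$-poor* if $f_{G'}(P)<\frac1{2k}$ for every $G'$ that is $p$-close to $G$.

**Theorem 5.3.** *For every $k\ge5$ there are a pattern $P$, with $k$ distinctly labeled vertices, and a constant $c_k>0$ with the following property. For every $p\le c_k$ and every sufficiently large multiple $n$ of $k$, distinguishing rich from $p$-poor graphs with probability $2/3$ requires at least $c_k\,p^{-\gamma(k)}$ queries. This holds even if all labels are known.*

The construction mirrors the two phases of Alg. 1. Half of the positions have too few candidates for a small modification to affect them. The other half would all have to be modified together.

**Corollary 5.4.** *Let $k\ge5$, $|L|\ge k$, $\varepsilon=\frac1{8k}$, and $\tau=\frac7{8k}$. For sufficiently large multiples $n$ of $k$:*

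1. *Any algorithm whose estimates, with probability $2/3$, satisfy items 1–3 of Thm. 4.4 for some $G'$ makes $\Omega_k(p^{-\gamma(k)})$ queries in the worst case.*
2. *Let $\mathcal B$ be a $(\tau,1/3)$-safe miner. Suppose that $\Pr[\mathcal B(G)\subseteq\mathcal A(G)]\ge2/3$ for every $G$ and every $(\tau-3\varepsilon,1/10)$-safe $q$-query miner $\mathcal A$. Then $\mathcal B$ makes $\Omega_k(q^{\gamma(k)})$ queries in the worst case.*

## 6 CONCLUSIONS

FSPM with restricted access can be carried out on every graph with a number of queries independent of its size, provided that the error is measured backward. For fixed $k\ge5$ and sufficiently small fixed $\varepsilon$ and $\delta$, backward error $p$ costs $\Theta(p^{-\gamma(k)})$ queries. The same exponent is the exact price of matching, on every graph, the precision of the best safe miner for that graph.

We leave open the optimal exponent for $k=4$ and for individual patterns, the best dependence on $k$ and $\varepsilon$, and the model in which only previously seen identifiers can be queried.

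## A SUPPLEMENTARY MATERIAL

### A.1 Missing proofs from Section 4

**Proof of Lemma 4.1.** The answer YES and the answer NO on line 1 are clearly correct. Let $\varphi$ be an embedding with $\varphi(u)=v$. We show that line 12 never returns NO.

The map $\varphi$ extends the member of $\Psi_0$. If it extends $\psi\in\Psi_{i-1}$, and $a$ is the position chosen on line 7, then $\varphi(a)$ lies in $C(\psi,a)$ and has the label of $a$. So $\varphi$ extends a member of $\Psi_i$. Hence, if Phase 2 is reached, $\varphi$ extends a member of $\Psi_r$, and all members of $\Psi_r$ are known.

Whenever line 12 is reached, some vertex used by $\varphi$ is unqueried. Restrict $\varphi$ to the positions whose images have been queried. This restriction is known, and it equals or extends a member of $\Psi_r$. The singletons $\{\varphi(a)\}$, for open $a$, form a new block for it. ∎

**Proof of Lemma 4.2.** Let $h=|V_P|$ and $\gamma=\gamma(h)$, so that $r\le\gamma\le\gamma(k)$. We have $|\Psi_i|\le B^i$. Line 1 and Phase 1 therefore make at most $\sum_{i=0}^rB^i\le kB^r$ queries.

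A round of Phase 2 with width $c$ and $w$ open positions makes $wc\le kc$ queries. At least $r+1$ positions are placed, so $1\le w\le r$ for odd $h$, and $1\le w\le r+1$ for even $h$. Call the round *narrow* if $w=r+1$ and $c<D^{1/(r+1)}$.

In a narrow round, $h$ is even, $\psi$ itself belongs to $\Psi_r$, and $c<D$. Afterwards $\psi$ has no new block. Otherwise, we could add one vertex per position from such a block to the block just used, and obtain a block of width $c+1\le D$ that was new at the start of the round. So there are at most $B^r$ narrow rounds, and together they cost at most

$$kB^rD^{1/(r+1)}=k(k\lambda)^rD^\gamma .$$

Every other round satisfies

$$c\le D^\gamma(c/D)^w.\tag{1}$$

For $w\le r$, this follows from $c\le c^w$ and $w\le\gamma$. For $w=r+1$, we have $c^r\ge D^{r/(r+1)}$, so the right side is at least $c\,D^{r/(r+1)+\gamma-r-1}=c$.

Each round adds at most 1 to the weight, so the final weight is at most $2^k\lambda+1$. By (1), the rounds that are not narrow cost at most $k(2^k\lambda+1)D^\gamma$. Since $r+1\le k$ and $k\ge2$, the total is at most

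$$\big(2k(k\lambda)^r+k(2^k\lambda+1)\big)D^\gamma\le(2+2^{k+1})(k\lambda)^kD^\gamma\le(4k\lambda)^kD^{\gamma(k)}.\qquad∎$$

**Proof of Lemma 4.3.** If the answer is YES, the embedding found survives unless one of its vertices is marked. This has probability at most $k\rho$.

Now suppose that the answer is MAYBE. Say that a block $(W_a)$ for $\psi$ is *hit* if there are marked vertices $x_a\in W_a$ whose drawn labels and pair bits agree with $P$ on the open positions. This event depends only on the coins of vertices and pairs inside the block.

If a block for $\psi$ is hit and the image of $\psi$ is unmarked, then $\psi$ and the $x_a$ form an embedding in $H^*$. Indeed, every pair that involves a vertex of $\psi$ is unchanged, and it is correct because $\psi$ is a partial embedding and $x_a\in C(\psi,a)$.

Consider a block of width $c$ with $w$ open positions, and choose the $x_a$ one at a time. Given the earlier choices, each vertex of the next set is marked, has the right drawn label, and has the right bits to the chosen vertices with probability at least $\rho/(m2^k)\ge1/D$. These events are independent, and use coins that have not been examined. Therefore

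$$\Pr[\text{hit}]\ge(1-e^{-c/D})^w.\tag{2}$$

*MAYBE on line 6.* All candidate sets of $\psi$ have at least $k\lambda D$ vertices, so we can greedily choose a block of width $\lambda D$. By (2), it is hit with probability at least $1-ke^{-\lambda}$. The image of $\psi$ contains a marked vertex with probability at most $k\rho$. The claim follows.

*MAYBE on line 15.* Let $\psi_j$, $c_j$, and $w_j$ be the values in round $j$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, the $j$-th block is hit with probability at least $2^{-k}(c_j/D)^{w_j}$. The blocks are vertex-disjoint, so these events are independent. Their probabilities sum to at least $\lambda$, so some block is hit with probability at least $1-e^{-\lambda}$.

Let $J$ be the *last* round whose block is hit. The event $J=j$ depends only on coins inside the blocks of rounds $j,j+1,\dots$. Their vertices were unqueried at the start of round $j$, whereas the image of $\psi_j$ had been queried. The marks on that image are thus independent of the event $J=j$. Given $J=j$, the image is unmarked with probability at least $1-k\rho$. Summing over $j$ gives success probability at least $(1-e^{-\lambda})(1-k\rho)$. ∎

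**Proof of Thm. 4.4.** By Fact 1 and Lemma 4.2, there are at most $s+sK(4k\lambda)^kD^{\gamma(k)}$ queries. Since $D\le2^{k+1}mkt^2/p$, this has the stated form.

We exclude five events, each of probability at most $\delta/5$. For (b)–(e) we condition on $L'$, and consider only the at most $K$ rooted patterns over $L'$.

*(a) A label held by more than $\varepsilon n$ vertices of $G$ is not in $L'$.* At most $m$ labels have sample frequency at least $\varepsilon/2$, so all of those are in $L'$. Fewer than $1/\varepsilon$ labels are held by more than $\varepsilon n$ vertices. By Hoeffding's inequality, (a) has probability at most $\varepsilon^{-1}e^{-s\varepsilon^2/2}\le\delta/5$.

*(b) More than $pn$ vertices are marked on the way from $G$ to $G'$.* Each vertex is marked at least once with probability at most $t\rho=p/(kt)$. By Markov's inequality, (b) has probability at most $1/(kt)\le\delta/5$.

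*(c) Some rooted pattern has $|Z_G(P,u)\setminus Z_{G'}(P,u)|>\varepsilon n$.* Fix one embedding for each vertex of $Z_G(P,u)$. It contains a marked vertex with probability at most $kt\rho\le1/t$. Markov's inequality and a union bound give probability at most $K/(t\varepsilon)\le\delta/5$.

*(d) For some rooted pattern, more than $\varepsilon n/2$ vertices outside $Z_{G'}(P,u)$ get an answer other than NO on $G'$.* Fix $(P,u)$, and consider the whole sequence $G_0,\dots,G_t$, which is independent of $i$. Let $Z_j=Z_{G_j}(P,u)$. Let $U_j$ be the set of vertices for which the search on $G_j$ does not answer NO. By Lemma 4.1, $Z_j\subseteq U_j$.

We have $ke^{-\lambda}+k\rho\le2/t$. Lemma 4.3, applied conditionally on $G_j$, gives $\mathbb E|Z_{j+1}|\ge\mathbb E|U_j|-2n/t$. Hence

$$\mathbb E|U_i\setminus Z_i|=\frac1t\sum_{j=0}^{t-1}\big(\mathbb E|U_j|-\mathbb E|Z_j|\big)\le\frac{\mathbb E|Z_t|-|Z_0|}t+\frac{2n}t\le\frac{3n}t .$$

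Markov's inequality and a union bound give probability at most $6K/(t\varepsilon)\le\delta/5$.

*(e) Some rooted pattern has $\big|z(P,u)-|U_i|/n\big|>\varepsilon/2$.* Given $G'$, the sets $U_i$ are fixed and $S$ is independent of them. The probability is at most $2Ke^{-s\varepsilon^2/2}\le\delta/5$.

Suppose that none of these events occurs. Item 1 follows from (b) and Fact 1. For patterns over $L'$, item 2 follows from (d) and (e), and item 3 from (c), by taking minima over $u$.

If $P$ has a label outside $L'$, then by (a) at most $\varepsilon n$ vertices hold that label in $G$. No perturbation assigns it, so the same is true in $G'$. Thus $f_G(P)\le\varepsilon$, $f_{G'}(P)\le\varepsilon$, and $\hat f(P)=0$, which gives items 2 and 3 for $P$. Item 4 follows from items 2 and 3. ∎

**Proof of Corol. 4.5.** Let $\xi=\alpha/(1+\alpha)$. By Hölder's inequality, a set $Y$ of at most $yn$ vertices and its neighbors together number at most

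$$\sum_{v\in Y}(1+\deg_Gv)\le(yn)^\xi(Mn)^{1-\xi}=M(y/M)^\xi\,n .$$

Assume the event of Thm. 4.4. Let $X$ be the set of at most $pn$ vertices whose records differ in $G$ and $G'$. Applying the bound $k-1$ times shows that at most $M(p/M)^{\xi^{k-1}}n=\varepsilon n$ vertices are within distance $k-1$ of $X$ in $G$.

Let $v$ be any other vertex, and take an embedding with $u\mapsto v$ in either graph. By induction on $j\le k-1$, a position at distance $j$ from $u$ is mapped within distance $j$ of $v$ in $G$, and hence outside $X$. The map is therefore an embedding in both graphs. So $|f_G(P)-f_{G'}(P)|\le\varepsilon$ for every $P$, and item 2 of Thm. 4.4 completes the proof. ∎

### A.2 Missing proofs from Section 5

**Proof of Prop. 5.1.** Let $F_0$ be the disjoint union of:

- $N$ copies of $P$;
- $N$ paths labeled $2,3,4$, whose first vertices are all joined to one vertex labeled 1;
- a star with center labeled 2, with $N$ leaves labeled 1 and $N$ leaves $a_1,\dots,a_N$ labeled 3;
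- $N$ isolated vertices $b_1,\dots,b_N$ labeled 4.

Then $n=10N+2$. The four image sets have sizes $N+1,2N,2N,2N$, so $f_{F_0}(P)=(N+1)/n\ge1/10$.

Let $F_j$ be the forest obtained by adding the edge $a_jb_j$. All four of its image sets have size $2N+1$. The frequencies differ by $N/n\ge1/12>2/25$, so the estimator distinguishes $F_0$ from each $F_j$ with advantage at least $1/3$.

With the same coins, its runs on the two graphs agree unless the run on $F_0$ queries $a_j$ or $b_j$. For uniform $j$ and $q$ queries, this has probability at most $q/N$. Thus $q\ge N/3\ge n/36$. ∎

**Proof of Thm. 5.2.** Run $\mathcal A$ on $G$ and on $G'$ with the same coins, independent of those of GLIMPSE. The vertices queried in the run on $G$ are independent of the marks. One of them is marked with probability at most $qt\rho=1/(kt)\le\delta$. Otherwise, by Fact 1, the two runs coincide.

Since $\mathcal A$ is safe on $G'$, it follows that $\mathsf{FP}_{G'}(\tau-3\varepsilon)\subseteq\mathcal A(G)$ with probability at least $1-\beta-\delta$. Combine this with item 4 of Thm. 4.4. ∎

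**Proof of Thm. 5.3.** Let $r=\lfloor(k-1)/2\rfloor\ge2$ and $w=k-1-r\in\{r,r+1\}$. The pattern $P$ has positions $u,y_1,\dots,y_r,x_1,\dots,x_w$, each labeled with its own name. Its edges are all pairs $uy_i$, all pairs $y_ix_a$, and all pairs $x_ax_{a'}$ with $a\ne a'$.

Choose $\kappa=\kappa(k)>0$ with $\kappa k\le1/16$ and $\kappa^r(wk)^w\le2^{-4(k+2)}$. For $p\le\kappa$, set

$$b=\lfloor\kappa/p\rfloor,\qquad c=\lfloor p^{-(w-r)/w}\rfloor,\qquad \Theta=[b]^r\times[c],\qquad T=|\Theta| .$$

Then $T\ge\frac12(\kappa/2)^rp^{-\gamma(k)}$, and

$$(b+1)kp\le\tfrac18,\qquad b^r(wckp)^w\le2^{-4(k+2)}.\tag{3}$$

We show that $T/7$ queries are necessary, which gives the theorem for a small enough $c_k$. Let $n=kN$. Asymptotic notation below refers to $N\to\infty$, with $k$ and $p$ fixed.

*Step 1: two random graphs.* A *template* is a labeled graph whose vertices are called *slots*. The *large template* has:

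- a *root* slot, labeled $u$;
- *selector* slots $y_{i,j}$, labeled $y_i$, for $i\in[r]$ and $j\in[b]$;
- slots $x_{a,\theta}$, labeled $x_a$, for $a\in[w]$ and $\theta\in\Theta$.

The root is adjacent to all selectors. For $\theta=(j_1,\dots,j_r,e)$, the slot $x_{a,\theta}$ is adjacent to $y_{1,j_1},\dots,y_{r,j_r}$. There are no other edges.

The slots $x_{1,\theta},\dots,x_{w,\theta}$ form *tuple $\theta$*. The $wc$ slots that share $(j_1,\dots,j_r)$ form a *group*. For each $\theta\in\Theta$ there is also a separate *small template of type $\theta$*, which is a clique on $w$ slots labeled $x_1,\dots,x_w$.

Split $V$ into $k$ fixed classes of size $N$, one for each label. For each slot $\sigma$ of each template, draw an independent uniform bijection $\pi_\sigma$ from $[N]$ to the class of its label. Each template has $N$ *cells*. Cell number $\nu$ holds the vertex $\pi_\sigma(\nu)$ in slot $\sigma$, and contributes the edges of the template. Let $\mathcal D_0$ be the distribution of the union of all cells.

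For $\mathcal D_1$, first choose $\theta^*\in\Theta$ uniformly. Delete the small template of type $\theta^*$, and turn tuple $\theta^*$ of the large template into a clique. Then proceed in the same way.

Consider the bipartite multigraph that joins each cell to the vertex in each of its slots. Call a large cell *regular* if it lies on no cycle of length 2, 4, or 6 in this multigraph. A regular cell holds distinct vertices, they induce exactly its template, and no outside vertex is adjacent to two of them.

Exploring to depth three from a cell reveals a bounded number of values of the bijections. Each repeats an earlier cell or vertex with probability $O(1/N)$. So a given large cell is irregular with probability $O(1/N)$. By Markov's inequality, under either distribution, at most $N/8$ large cells are irregular with probability $1-o(1)$.

*Step 2: $\mathcal D_1$ is rich with probability $1-o(1)$.* In each regular large cell, the root, tuple $\theta^*$, and the $r$ selectors adjacent to that tuple induce $P$. Different cells hold different vertices in any given slot. Every image set therefore has at least $7N/8$ vertices.

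*Step 3: $\mathcal D_0$ is $p$-poor with probability $1-o(1)$.* For $X\subseteq V$, call a large cell *covered* if one of its groups has $w$ slots that hold vertices of $X$. We first show that, with probability $1-o(1)$, no $X$ with $|X|\le pn=kpN$ covers $\ell=\lceil N/4\rceil$ cells.

There are at most $2^{kN}$ choices of $X$ and at most $2^N$ choices of the $\ell$ cells. In each cell, there are at most $b^r(wc)^w$ choices of a group and $w$ of its slots. A uniform bijection sends $d$ specified cell numbers into $X$ with probability at most $(kp)^d$, and the bijections are independent. By (3), the total probability is at most

$$2^{(k+1)N}\big(b^r(wckp)^w\big)^\ell\le2^{-N}.$$

Fix a graph $G$ that has this property and at most $N/8$ irregular large cells. Let $G'$ be $p$-close to $G$, and let $X$ be the set of vertices whose records differ.

Let $\varphi$ embed $P$ in $G'$, with $v=\varphi(u)\notin X$. Then $v$ has label $u$ in $G$, so it is the root of exactly one large cell and belongs to no other cell. Suppose that this cell is regular and has no selector in $X$. We claim that it is covered.

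The records of $v$ and of its selectors are unchanged. So each $\varphi(y_i)$ occupies a slot $y_{i,j_i}$ of the cell, and each $\varphi(x_a)$ is a common neighbor in $G$ of these $r\ge2$ selectors. By regularity, and since $\varphi(x_a)\ne v$, all the $\varphi(x_a)$ lie in the group $(j_1,\dots,j_r)$. They are pairwise non-adjacent in $G$ and pairwise adjacent in $G'$. Since $w\ge2$, all of them belong to $X$, which proves the claim.

So every vertex of $Z_{G'}(P,u)$ either lies in $X$, or is the root of a cell that has a selector in $X$, is irregular, or is covered. A vertex is a selector in at most $b$ cells. By (3),

$$|Z_{G'}(P,u)|<(b+1)|X|+\frac N8+\frac N4\le\frac N2 .$$

Hence $f_{G'}(P)<\frac1{2k}$.

*Step 4: the distributions are hard to distinguish.* Fix the coins of an algorithm that makes $q<T/7$ queries, and assume that it never repeats a query. We show that its transcripts under $\mathcal D_0$ and $\mathcal D_1$ have total variation distance at most $2q/T+o(1)$.

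Draw the bijections lazily. To answer a query to $z$, determine $\pi_\sigma^{-1}(z)$ for every slot $\sigma$ with the label of $z$. Then determine the vertices in the slots adjacent to $\sigma$ in that cell. Each value is drawn when first needed, uniformly among those still available for its bijection. Every vertex drawn is listed in the current answer.

Call a draw *fresh* if it gives a vertex that has not been queried or drawn before, or a cell number not yet used for that template. The number of draws is bounded independently of $N$. Each is fresh with probability $1-O(1/N)$ and, given that it is fresh, is uniform among the fresh values. At a cost of $o(1)$ in total variation, we may therefore replace both processes by ideal ones, in which every draw is uniform among the fresh values.

In an ideal process, a vertex $z$ has been placed in at most one cell before it is queried. We call that cell, if it exists, the *parent* of $z$. The query places $z$ in a previously unused cell for each of the remaining slots with its label. We call $z$ the *founder* of these cells.

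In the ideal process for $\mathcal D_0$, say that the query to $z$ *exposes* $\theta$ if either:

- the parent of $z$ is a small cell of type $\theta$; or
- the parent of $z$ is a large cell in which $z$ or the founder occupies a slot of tuple $\theta$.

Each query exposes at most two indices. This process does not involve $\theta^*$, so an independent uniform $\theta^*$ is exposed with probability at most $2q/T$.

It remains to couple the two ideal processes, for each fixed $\theta^*$, so that they agree until $\theta^*$ is exposed. Before exposure, the process for $\mathcal D_0$ has three properties, each immediate from the definition of exposure:

1. Every queried vertex $z$ with a label $x_a$ founds a large cell in which it occupies $x_{a,\theta^*}$, and also founds a small cell of type $\theta^*$. The first contributes $r$ fresh selectors to its answer. The second contributes $w-1$ fresh vertices, one for each label $x_{a'}$ with $a'\ne a$.
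2. No other vertex of these two cells is queried.
3. No queried vertex occupies a slot of tuple $\theta^*$, or of a small cell of type $\theta^*$, in any other way.

In the process for $\mathcal D_1$, replace each such pair of cells by a single large cell. It holds $z$ in slot $x_{a,\theta^*}$, the same $r$ selectors, and the same $w-1$ vertices in the other slots of tuple $\theta^*$. Keep the contents of all other cells identical.

The extra edges of the large template in $\mathcal D_1$ join only slots of tuple $\theta^*$. By properties 2 and 3, they enter an answer only as described in property 1. By induction, a query that does not expose $\theta^*$ lists the same previously seen vertices in both processes, and calls for the same number of fresh vertices of each label. We use the same fresh vertices in both. This preserves the correspondence and makes the answers equal, which proves the bound on total variation.

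*Conclusion.* By Steps 2 and 3, an algorithm that distinguishes rich from $p$-poor graphs has advantage at least $1/3-o(1)$ between $\mathcal D_1$ and $\mathcal D_0$. By Step 4, averaged over its coins, an algorithm with $q<T/7$ queries has advantage at most $2/7+o(1)$. These bounds are incompatible for large $N$. ∎

**Proof of Corol. 5.4.** Let $P$ be the pattern of Thm. 5.3.

For item 1, a rich graph gives $\hat f(P)\ge f_G(P)-2\varepsilon\ge\frac5{8k}$. A $p$-poor graph gives $\hat f(P)\le f_{G'}(P)+\varepsilon<\frac5{8k}$. So Thm. 5.3 applies.

For item 2, we may assume that $q$ is large. Let $p=3/q$, and note that $\tau-3\varepsilon=\frac1{2k}$. For each $p$-poor graph $G$, define a miner $\mathcal A_G$ that queries $q$ independent uniform vertices. If all their records agree with $G$, it outputs every pattern except $P$. Otherwise it outputs every pattern.

If $P\in\mathsf{FP}_H(\frac1{2k})$, then $H$ is not $p$-close to $G$. In that case $\mathcal A_G$ omits $P$ with probability at most $(1-p)^q\le e^{-3}<1/10$. So $\mathcal A_G$ is $(\tau-3\varepsilon,1/10)$-safe, and on $G$ it always omits $P$.

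Consequently $\mathcal B$ omits $P$ with probability at least $2/3$ on every $p$-poor graph. Being safe, it reports $P$ with probability at least $2/3$ on every rich graph. Theorem 5.3 gives the bound. ∎
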